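# A cryptographic obstruction to explicit Gibbs potentials in Integrate-and-Fire networks with chemical and electric synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cofré and Cessac described the spike trains of noisy conductance-based Integrate-and-Fire networks with gap junctions by a Gibbs potential, and approximated it by an explicit formula at weak noise. We show that, if one-way functions secure against polynomial-size circuits exist, no formula of polynomial cost approximates this potential for all networks. Our examples start from rest and have strong gap junctions, fast shunting synapses and a time-dependent stimulus. At a prescribed time their spiking pattern is determined by the past raster with probability tending to one, yet every polynomial-size model gives it a vanishing probability. All neurons are observed, all parameters are known, the rasters are typical, and the noise may be arbitrarily weak. In contrast, for polynomially bounded parameters and inverse noise, transition probabilities can be sampled at polynomial cost, with small mean error, if gap junctions are removed or if the threshold is tested only at the end of each time bin.

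## 1. Introduction

Chemical synapses transmit spikes, which can be recorded. Electric synapses (gap junctions), abundant in the retina [1], also transmit sub-threshold fluctuations, which a raster does not show. Statistical models of spike trains, such as Generalized Linear Models (GLM) [2] and maximum entropy models [3], use the raster alone. It is therefore natural to ask how well any such model can account for gap junctions.

Cessac [4] obtained a Gibbs description of spike statistics for a conductance-based Integrate-and-Fire network with chemical synapses. Cofré and Cessac [5] added gap junctions (see also [6]). They expressed the transition probabilities through a multidimensional first passage problem, for which they found no general solution. They then proposed a Gaussian formula, based on weak noise and on testing the threshold at discrete times only.

The goal of this paper is to determine how far such a formula can be improved. We allow any formula or algorithm of polynomial cost, tailored to the network. Assuming one-way functions, we construct networks for which each of them has total variation error tending to $1$ on typical rasters (Theorem 3). For a normalized potential, the error is at least a power of the number of neurons. We also locate the obstruction. When the inverse noise is polynomially bounded, it disappears if the gap junctions are removed, and it disappears if the threshold is tested only at integer times (Theorem 4).

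The closest lower bound that we know is due to Gupta et al. [7]. They deduce the hardness of posterior sampling from one-way functions by building the function into the prior. Other hardness results concern learning a periodic neuron [8], or computing the trajectory of one Integrate-and-Fire neuron to high precision [9]. On the positive side, Paninski, Pillow and Simoncelli [10] exploited the convexity of the threshold constraints in the likelihood of a single neuron. Theorem 4 rests on the same idea.

The difficulty here is that the model seems to have no place to hide a computation. Spiking networks can simulate Boolean circuits [11], but every nonlinear event is a spike, and every spike is observed. The hidden variables are Gaussian noises passed through a linear, dissipative network. We show, without any assumption, that such a network can nevertheless evaluate an arbitrary circuit on bits stored in its own noise, while its raster discloses essentially only the output (Theorem 2). Three ideas are borrowed. Storing a bit in the order of a pair comes from card-based cryptography [12, 13]. Evaluating a gate from a random instance prepared in advance is due to Beaver [14]. Preparing that instance by repeated trials recalls linear optical computation [15].

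Section 2 defines the model. Section 3 builds a network which performs adaptive measurements on its own noise, and section 4 turns these measurements into a hidden computation. Section 5 contains the lower and upper bounds. The analytic estimates are in the appendices. Throughout, $C$ denotes an absolute constant which may change from line to line.

## 2. Model definition

### 2.1 Spike trains and membrane potentials

We use the model of [5, section 2], with capacity, threshold, bin width and minimal spike separation equal to $1$. There are $N$ neurons, observed up to an integer time $T$. They start from $V(0)=0$, without earlier spikes. Between integer times,

$$dV_k=\Big[-g_LV_k-\sum_j g_{kj}(t,\omega)(V_k-E_j)-\sum_j\bar g_{kj}(V_k-V_j)+I_k(t)\Big]dt+\sigma\,dW_k. \tag{1}$$

The $W_k$ are independent Brownian motions. The stimulus $I_k$ is deterministic and includes the constant leak current $g_LE_L$. The gap junction conductances satisfy $\bar g_{kj}=\bar g_{jk}\ge0$. The chemical conductances are

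$$g_{kj}(t,\omega)=G_{kj}\sum_{1\le n<t}\omega_j(n)\,\alpha\Big(\frac{t-n}{\tau_{kj}}\Big),\qquad \alpha(u)=ue^{-u},\quad G_{kj}\ge0 .$$

If $\sup_{n-1<t<n}V_k(t)\ge1$, then $\omega_k(n)=1$ and $V_k$ is reset to $0$ at time $n$. Otherwise $\omega_k(n)=0$. We call $\omega(n)\in\{0,1\}^N$ the *spiking pattern*, and $\omega_1^{T-1}=(\omega(1),\dots,\omega(T-1))$ the *past*.

The network has *size at most* $P\ge2$ if $N$, $T$, $g_L^{\pm1}$, $G_{kj}$, $\tau_{kj}^{\pm1}$, $|E_j|$, $\bar g_{kj}$ and $\sup|I_k|$ are all at most $P$. The noise amplitude $\sigma$ is treated separately.

### 2.2 Membrane potential decomposition

Equation (1) reads $dV=(\Phi V+f)dt+\sigma dW$, with $\Phi(t,\omega)=\bar G-G(t,\omega)$. Here $-\bar G$ is the Laplacian of the gap junction graph, and $G$ is the diagonal matrix of leak and chemical conductances. The matrix $\Phi$ is symmetric, with nonnegative off-diagonal entries and row sums at most $-g_L$. Its flow therefore contracts both the Euclidean and the supremum norm at rate $g_L$.

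Given any raster $\omega$, use it to prescribe the conductances and the resets. The solution is then $V^{(d)}(t,\omega)+\sigma\xi(t,\omega)$. The term $V^{(d)}$ is the noiseless solution, and $d\xi=\Phi\xi\,dt+dW$, with $\xi(0)=0$ and the same resets.

**Lemma 1.** *For a network of size at most $P$ and $0<\varepsilon<1$, there is $B\le(P/\varepsilon)^C$ such that, with probability at least $1-\varepsilon$,*

$$|\xi(t,\omega)|_\infty\le B,\qquad |\xi(t,\omega)-\xi(s,\omega)|_\infty\le B|t-s|^{1/3}$$

*for all $\omega$, all $n\le T$ and all $s,t\in[n-1,n)$.*

*Proof.* Let $H$ be the largest $1/3$-Hölder seminorm of a $W_k$ on a bin, so that $\mathbb EH\le CNT$. In bin $n$ put $\widetilde W=W-W(n-1)$. Then $(\xi-\widetilde W)'=\Phi(\xi-\widetilde W)+\Phi\widetilde W$. By contraction, $|\xi|_\infty$ grows by at most $(1+\sup\|\Phi\|_\infty)H$ per bin, and resets do not increase it. Increments are at most $\sup\|\Phi\|_\infty\sup|\xi|_\infty|t-s|+H|t-s|^{1/3}$. Since $\|\Phi\|_\infty\le P^C$, Markov's inequality for $H$ concludes. ∎

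### 2.3 Gibbs potential and tractable models

As in [5], the Gibbs potential is

$$\phi(T,\omega)=\log\mathbb P[\omega(T)\mid\omega_1^{T-1}].$$

A *model* is a probability kernel $\mathsf Q(a\mid\omega_1^{T-1})$ on patterns $a$. Its *mean error* is the total variation distance between $\mathsf Q(\cdot\mid\omega_1^{T-1})$ and $\mathbb P[\cdot\mid\omega_1^{T-1}]$, averaged over the true law of the past.

For a sequence of networks, a sequence of models is *tractable* if it is of one of two kinds.

* **Samplers.** A randomized Boolean circuit of polynomial size reads the past and outputs a pattern of law $\mathsf Q$.
* **Energy models.** $\mathsf Q(a\mid\omega_1^{T-1})$ is proportional to $e^{\mathcal H(\omega_1^{T-1},a)}$, where the rational number $\mathcal H$ is computed by a circuit of polynomial size. The partition function is given for free.

"Polynomial" refers to the size of the network. The circuits may depend arbitrarily on the network, the stimulus and $\sigma$.

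### 2.4 Remarks

* We work with (1) itself. For convenience, [5] later restarts the noise integral of a neuron at its last reset, and we do not make this simplification. In our examples, with high probability, no neuron fires twice.
* The initial time is finite, whereas [5] eventually sends it to $-\infty$. Our models are given the entire history of the network.

## 3. A network which measures its own noise

### 3.1 Measurement schemes

Fix integers $J\ge8$ and $R\ge1$, and a number $\rho\le1/18$ whose inverse is a positive integer. There are $J$ *cells*, holding independent standard Gaussian variables $w_1,\dots,w_J$. Write $w(S)=\sum_{i\in S}w_i$.

A *query* is a pair $(S_1,S_2)$ of sets of cells with a common cardinality $l\in\{1,2,3,4\}$. Its *answer* is $1$ if

$$\max_{j=1,2}\big(\kappa_l\,w(S_j)+Z_j\big)\ge0,\qquad \kappa_l=\sqrt{\frac{\rho}{2J-l}}, \tag{2}$$

and $0$ otherwise. The $Z_j$ are fresh independent standard Gaussian variables. A *scheme* is a sequence of $R$ queries, each computed from the preceding answers by a Boolean circuit. We also mark a set $O$ of cells, to be read at the end.

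### 3.2 The network

Suppose that $J$, $R$, $1/\rho$ and the total size of the circuits are at most $P$. Let $\Lambda=P^{C_1}$, with $C_1$ a sufficiently large absolute integer, and put

$$\tau_1=\Lambda^{-3},\qquad\tau_2=\Lambda^{-1},\qquad\gamma=\Lambda^4,\qquad K=\Lambda^6 .$$

All chemical synapses are shunting: $E_j=0$.

**Schedule.** Write the circuits as one circuit of NOR gates, whose inputs are the answers. A gate without inputs has value $1$. For each query $q$, each $j\in\{1,2\}$ and each cell $i$, include a *driver* gate whose value is $1$ exactly when $i\notin S_j$.

Give every gate an integer time later than those of its inputs. The drivers of query $q$ share a time $n_q$, strictly increasing with $q$, and answer $q$ has time $n_q+1$. This schedule fits strictly inside an interval of integer length $T_1\le P^C$. We place it in $(T_0,T)$, where

$$T_0=\Lambda T_1,\qquad T=T_0+T_1,\qquad M=\gamma T_0/\rho,\qquad g_L=\gamma/M .$$

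**Electric synapses.** There is a group of $R$ *probes*, one for each query. For each $i\le J$ there is a group of $R$ neurons called *relay $i$*, and a group of $MR$ neurons representing *cell $i$*. The gap junction conductance is:

* $K$ divided by the size of the group, between two neurons of the same group;
* $\gamma/R$, between any probe and any relay neuron;
* $\gamma/(MR)$, between a neuron of relay $i$ and a neuron of cell $i$.

In each cell $i\in O$ we mark one neuron $o_i$.

**Chemical synapses.** Each gate is a further neuron, without gap junctions. It receives a synapse with amplitude $100T$ and time constant $T$ from each of its inputs, answer $q$ being represented by probe $q$. The driver $(q,j,i)$ sends a synapse with amplitude $\gamma\Lambda$ and time constant $\tau_j$ to each neuron of relay $i$.

**Stimulus.** A gate with time $n$ receives the current $4$ during $[n-\frac12,n]$, and no current otherwise.

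For the other neurons, call *pulse* a triangular function of height $1$ and half-width $\tau_1$. If $k$ is probe $q$, let $p_k$ be the sum of the two pulses centered at $t_{q,j}=n_q+\tau_j$. If $k=o_i$, let $p_k$ be the pulse centered at $T-\frac12$. Otherwise let $p_k=0$. On the groups we take

$$I=p'+(g_L-\bar G)p .$$

The vector $p$ vanishes at integer times, and on all neurons receiving a chemical synapse. Hence $V^{(d)}=p$ on the groups, whatever the raster.

### 3.3 The raster of the network

The cells accumulate noise until $T_0$, and barely change during the much shorter time $T_1$. At time $t_{q,j}$ the relays outside $S_j$ are shunted, so the probes feel only the cells of $S_j$. At this instant probe $q$ is brought exactly to threshold. Its spike reports a crossing at one of two instants, but the raster does not say which. This produces the maximum in (2).

**Theorem 1.** *The network above has size at most $P^C$. There is $\sigma_0\ge P^{-C}$ such that, for every $0<\sigma\le\sigma_0$, its raster can be coupled with the scheme so that, with probability at least $1-C\sqrt{\rho J}$, the spikes are exactly the following:*

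1. *probe $q$ fires at time $n_q+1$ if answer $q$ is $1$;*
2. *each gate of value $1$ fires at its assigned time;*
3. *for $i\in O$, neuron $o_i$ fires at time $T$ if $w_i\ge0$.*

The proof is in Appendix A. On this event the past and the list of answers determine each other, through circuits of size $P^C$.

## 4. Spike train statistics and hidden computation

We now write Boolean values as $\pm1$, with $+1$ for true. Suppose that neurons $o_1,\dots,o_L$ are marked. For a string $x$ of at least $L$ signs and a *mask* $m\in\{0,\pm1\}^L$, define a pattern $\mathrm{pat}(x,m)$ as follows. Neuron $o_i$ fires if $m_i=+1$, or if $m_i=0$ and $x_i=+1$. No other neuron fires.

**Theorem 2.** *Let $\mathsf F$ be computed by a circuit of AND and NOT gates with at most $z$ inputs, gates and outputs, where $z$ exceeds an absolute constant. Let $x$ be a uniform input, and let $L$ be at most its length. There exist:*

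* *a network of size at most $z^C$ with $L$ marked neurons, and a number $\sigma_0\ge z^{-C}$;*
* *a random string $\Xi$ of length at most $z^C$, independent of $x$, containing a mask $m$ with independent entries and $\mathbb P[m_i=0]=\frac12$;*
* *a circuit $\mathsf{Sim}$ of size at most $z^C$, and a function $\mathsf{Dec}$,*

*with the following property. For every $0<\sigma\le\sigma_0$, the raster can be coupled with $(x,\Xi)$ so that, with probability at least $1-C/z$,*

$$\omega_1^{T-1}=\mathsf{Sim}(\Xi,\mathsf F(x)),\qquad \mathsf{Dec}(\omega_1^{T-1})=(m,\mathsf F(x)),\qquad \omega(T)=\mathrm{pat}(x,m).$$

Thus the past reveals $\mathsf F(x)$ and essentially nothing else about $x$, whereas the next pattern displays about half of $x_1,\dots,x_L$. The proof occupies the rest of this section. We design a scheme with

$$J=16z^{16},\qquad \rho=\frac1{Jz^2},\qquad \kappa=\frac1{Jz}.$$

Then $\sqrt{\rho J}=1/z$ and $\kappa/2\le\kappa_l\le\kappa$.

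### 4.1 Hidden signs

Group the cells into pairs $(i^+,i^-)$, and set

$$u_i=w_{i^+}+w_{i^-},\qquad d_i=w_{i^+}-w_{i^-},\qquad s_i=\operatorname{sign}d_i,\qquad U=(u_i,|d_i|)_i .$$

The signs are uniform, mutually independent, and independent of $U$. Each pair satisfies $|u_i|,|d_i|\le z$ except with probability $Ce^{-z^2/4}$. The accuracy bounds below are understood on this event.

Let $\pi(y)$ be the probability that a standard Gaussian variable exceeds $y$. We use two kinds of queries.

* The *level query* $(S,S)$ has answer $0$ with probability $\pi(\kappa_lw(S))^2$.
* Let $v$ be a vector indexed by pairs, with $l\le4$ entries equal to $\pm1$ and the others zero. Its *spread query* is $S_1=\{i^{v_i}:v_i\ne0\}$, $S_2=\{i^{-v_i}:v_i\ne0\}$. With $u=\sum_{v_i\ne0}u_i$ and $D=\sum_iv_id_i$, the answer is $0$ with probability
$$\Pi_l(u,D)=\pi\big(\kappa_l(u+D)/2\big)\,\pi\big(\kappa_l(u-D)/2\big).$$

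The essential point is that $\Pi_l$ is even in $D$.

On $[-1,1]$ the first two derivatives of $\log\pi$ lie between two negative constants. By the mean value theorem, $\partial\log\Pi_l/\partial(D^2)$ equals $\kappa_l^2/4$ times a value of $(\log\pi)''$. So, for $|u|,|D|\le5z$, the probability $\Pi_l$ is bounded away from $0$ and $1$, and

$$\Big|\frac{\partial\Pi_l}{\partial u}\Big|\le C\kappa,\qquad \frac{\kappa^2}{C}\le-\frac{\partial\Pi_l}{\partial(D^2)}\le C\kappa^2. \tag{3}$$

### 4.2 Elementary measurements

By Hoeffding's inequality, $R'$ repetitions of a query give its answer probability within $\sqrt{z/R'}$, except with probability $2e^{-2z}$. A measurement is *fine* if $R'=\kappa^{-8}$, and *coarse* if $R'=z^2\kappa^{-4}$.

Inverting the monotone functions above, a fine level measurement gives $w(S)$ within $C\sqrt z\,\kappa^3$. Suppose the $u_i$ are known to this accuracy. By (3), a spread measurement then gives $D^2$ within $C\sqrt z\,\kappa^2\le\kappa$ if it is fine, and within $C/\sqrt z\le\frac12$ if it is coarse.

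Fine measurements provide three operations.

| Operation | Queries | Result | The law of the answers depends only on |
|---|---|---|---|
| Calibrate $i$ | level $\{i^+,i^-\}$; spread with $D=d_i$ | $u_i$ and $d_i^2$, within $\kappa$ | $U$ |
| Open $i$ | level $\{i^+\}$ | $s_i$, the sign of $2w_{i^+}-u_i$ | $U$ and $s_i$ |
| Compare $i\ne j$ | spread with $D=d_i+d_j$ | $s_is_j$, the sign of $D^2-d_i^2-d_j^2$ | $U$ and $s_is_j$ |

The scheme begins by calibrating every pair. Outside the Hoeffding exceptions, openings and comparisons are correct when the pairs involved have $|d_i|\ge z^{-2}$.

Every decision, here and below, depends on a bounded number of counts of polynomial size. It is therefore implemented by a table of polynomial size.

### 4.3 Preparing a gate

A *block* consists of seven pairs, labelled $0$, $1$, $2$ and $(\mu,\nu)\in\{\pm1\}^2$. Its signs are *valid* if

$$s_0=+1,\qquad s_{\mu,\nu}=+1\iff(\mu,\nu)=(s_1,s_2).$$

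There are four valid configurations, indexed by $(s_1,s_2)$. Given $s_0=+1$, validity is equivalent to the four linear equations

$$s_{\mu,+}+s_{\mu,-}+s_0-\mu s_1=0,\qquad s_{+,\nu}+s_{-,\nu}+s_0-\nu s_2=0\qquad(\mu,\nu=\pm1). \tag{4}$$

Indeed, they say that row $s_1$ and column $s_2$ each contain one plus sign, and that the other row and the other column contain none.

To test a block, open pair $0$ and make a *coarse* spread measurement for each coefficient vector in (4). *Accept* the block if:

1. the seven calibrated values of $d_i^2$ are within $z^{-2}$ of $1$;
2. the opening gives $+1$;
3. the four estimates of $D^2$ are less than $1$.

The coarse measurements are precise enough to certify validity. They are too imprecise to exploit the small differences between the $|d_i|$, which would reveal the configuration.

**Lemma 2.** *A block is accepted with probability at least $z^{-14}/C$. Conditionally on acceptance, replacing its signs by an independent uniform valid configuration changes the joint law of its signs, its part of $U$ and its answers by at most $Cz^{-3}$ in total variation.*

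*Proof.* Let $\mathcal E$ be the event that condition 1 holds, that $|u_i|\le z$ and $||d_i|-1|\le2z^{-2}$ for the seven pairs, and that the signs are valid. Each $d_i^2$ is within $z^{-2}/2$ of $1$ with probability at least $z^{-2}/C$. Hence $\mathbb P[\mathcal E]\ge z^{-14}/C$.

Suppose that condition 1 holds and that all estimates are accurate. Each measured $D$ is then within $8z^{-2}$ of the corresponding left side of (4), which is an even integer. So the block is accepted exactly when its signs are valid. Acceptance and $\mathcal E$ therefore differ by an event of probability at most $Ce^{-2z}$. This gives the first claim, and allows us to condition on $\mathcal E$ instead, at a cost $Cz^{14}e^{-2z}$.

Given $\mathcal E$, $U$ and the calibration answers, the signs are uniform among the valid configurations. The opening has the same law for all four. In each coarse measurement $D^2\le64z^{-4}$, so (3) gives

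$$|\Pi_4(u,D)-\Pi_4(u,0)|\le C\kappa^2z^{-4}.$$

There are $4z^2\kappa^{-4}$ coarse answers. Their relative entropy with respect to the law obtained for $D=0$ is thus at most $Cz^{-6}$. That law does not involve the signs, and Pinsker's inequality concludes. ∎

We reserve one pair for each input of $\mathsf F$, and define $x_i$ as its sign. For each AND gate we test $z^{15}$ separate blocks and select the first accepted one (the first block, if none is accepted). The $8z^{16}$ pairs suffice. Except with probability $ze^{-z/C}$, every gate obtains an accepted block.

Blocks are independent of each other and of the input pairs. By Lemma 2, at a cost $Cz^{-2}$ in total variation, we may assume the following.

> The input $x$ and the configurations of the selected blocks are mutually independent, and independent of $U$ and of all answers so far. The input is uniform, and each configuration is uniform among the valid ones.

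Only the input pairs and the selected blocks are used afterwards.

### 4.4 Evaluating the circuit

The value of each wire is represented as $\epsilon s_i$, where the pair $i$ and the sign $\epsilon$ are known to the scheme. A NOT gate changes $\epsilon$.

Consider an AND gate with input values $x'$ and $x''$. Compare the pairs representing them with pairs $1$ and $2$ of the selected block. The scheme learns

$$\mu=x's_1,\qquad\nu=x''s_2 .$$

It represents the output wire by the pair $(\mu,\nu)$ of that block. This is correct, because $s_{\mu,\nu}=+1$ exactly when $x'=x''=+1$. After the last gate, the scheme opens the pairs representing the outputs.

All input pairs have $|d_i|\ge z^{-2}$ except with probability $C/z$. So all comparisons and openings are correct except with probability $C/z$. At that cost we may analyze the run in which the next queries are chosen from the true values of $(\mu,\nu)$.

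### 4.5 What the raster discloses

Each AND gate uses a fresh uniform $(s_1,s_2)$. The successive $(\mu,\nu)$ are therefore independent and uniform, even conditionally on $x$, $U$ and the preparation answers. They determine which pairs are compared, and the product of signs in each comparison. By the last column of the table, the collection formed by $U$, the $(\mu,\nu)$ and all answers preceding the final openings is independent of $x$.

For each output wire and each of its two possible values, draw a list of answers with the law that its opening would have. This law depends only on the collection just described. Also define

$$m_i=\operatorname{sign}u_i\ \text{ if }|u_i|>|d_i|,\qquad m_i=0\ \text{ otherwise}\qquad(i\le L).$$

These entries are independent, and vanish with probability $\frac12$.

Let $\Xi$ consist of $m$, the answers preceding the final openings, and the two lists for each output. It is independent of $x$. Selecting one list per output according to $\mathsf F(x)$ produces all the answers, with their correct joint law with $(x,U)$. Converting them to a raster as in Theorem 1 defines $\mathsf{Sim}$.

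The final openings give $\mathsf F(x)$. Calibration gives $m_i$ unless $||u_i|-|d_i||<z^{-2}$, which has probability at most $Cz^{-2}$. This defines $\mathsf{Dec}$.

Finally, take $O=\{1^+,\dots,L^+\}$. Since $w_{i^+}=(u_i+x_i|d_i|)/2$, its sign is $x_i$ if $m_i=0$, and $m_i$ otherwise. The scheme has size at most $z^C$, so Theorem 1 completes the proof of Theorem 2. ∎

## 5. Consequences

### 5.1 No tractable model approximates the Gibbs potential in general

A *one-way function* is here a polynomial-time function which no family of polynomial-size circuits inverts, on a uniform input, with non-negligible probability. "Negligible" means eventually smaller than every inverse polynomial.

By the theorem of Håstad, Impagliazzo, Levin and Luby [16], such a function yields a *pseudorandom generator*. This is a polynomial-time map $\mathsf{Gen}:\{\pm1\}^\lambda\to\{\pm1\}^{2\lambda}$ whose value on a uniform input is distinguished from a uniform string only with negligible advantage by polynomial-size circuits.

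**Theorem 3.** *Assume that one-way functions exist. There are a constant $C_0$, networks of size at most $\lambda^{C_0}$ and numbers $\sigma_0(\lambda)\ge\lambda^{-C_0}$ with the following property. Choose any noise amplitudes $0<\sigma(\lambda)\le\sigma_0(\lambda)$. Let $\mathsf Q$ be any tractable sequence of models. Let $\psi$ be any sequence of potentials computed by polynomial-size circuits, with $\sum_ae^{\psi(\omega_1^{T-1},a)}\le1$ for every past. Then, for all large $\lambda$, with probability at least $1-1/\lambda$,*

$$\phi(T,\omega)\ge-\frac1\lambda,\qquad \mathsf Q(\omega(T)\mid\omega_1^{T-1})\le\frac1\lambda,\qquad \psi(\omega_1^{T-1},\omega(T))\le-\frac\lambda4 .$$

*In particular, the mean error of every tractable sequence of models tends to $1$.*

*Proof.* We use a standard pair of distributions which are statistically far apart but computationally indistinguishable [17]. Let $x=(b,k,k')$, where $b\in\{\pm1\}^\lambda$, $k_i\in\{\pm1\}^\lambda$ and $k_i'\in\{\pm1\}^{2\lambda}$ for $i\le\lambda$. The $i$-th component of $\mathsf F(x)$ is $\mathsf{Gen}(k_i)$ if $b_i=+1$, and $k_i'$ otherwise. Apply Theorem 2 with $L=\lambda$ and a sufficiently large polynomial $z\ge\lambda^3$. The final pattern is $\mathrm{pat}(b,m)$. We show that each inequality fails with probability $O(\lambda^{-2})$.

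*The true potential.* Except with probability $\lambda2^{-\lambda}$, no $k_i'$ is in the range of $\mathsf{Gen}$, and $b$ can be read from $\mathsf F(x)$ by testing membership in that range. Using $\mathsf{Dec}$, some function of the past therefore equals $\omega(T)$ with probability $1-\eta$, where $\eta=O(\lambda^{-3})$. By Jensen's inequality,

$$\mathbb E\,e^{\phi}=\mathbb E\sum_a\mathbb P[a\mid\omega_1^{T-1}]^2\ge(1-\eta)^2 .$$

Markov's inequality for $1-e^\phi$ gives the first bound.

*A comparison experiment.* Let $y^*$ be an independent uniform string of the same length as $\mathsf F(x)$. Replacing the values of $\mathsf{Gen}$ by uniform strings one at a time shows that polynomial-size circuits distinguish $(b,\mathsf F(x))$ from $(b,y^*)$ only negligibly. Giving them the independent string $\Xi$ changes nothing, since its best value can be wired into the circuit. By Theorem 2, any polynomial-size randomized test therefore has the same acceptance probability, up to $O(\lambda^{-3})$, on

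$$\big(\omega_1^{T-1},\,\omega(T),\,m\big)\qquad\text{and on}\qquad\big(\mathsf{Sim}(\Xi,y^*),\,\mathrm{pat}(b,m),\,m\big). \tag{5}$$

In the second experiment, given $(\Xi,y^*)$, the pattern is uniform among $2^{\ell}$ values, where $\ell$ is the number of zeros of $m$. Moreover $\mathbb E\,2^{-\ell}=(3/4)^\lambda$.

*Samplers.* Test whether the sampler outputs the given pattern. In the second experiment this has probability at most $(3/4)^\lambda$. Hence $\mathbb E\,\mathsf Q(\omega(T)\mid\omega_1^{T-1})=O(\lambda^{-3})$, and Markov's inequality applies.

*Energy models.* Draw $\lambda^3$ decoy patterns $\mathrm{pat}(b',m)$, with independent uniform strings $b'$. Test whether fewer than $\lambda$ decoys have a value of $\mathcal H$ at least that of the given pattern.

In the second experiment the $\lambda^3+1$ patterns are exchangeable given $(\Xi,y^*)$, and at most $\lambda$ of them can pass this test against the others. So the test accepts with probability $O(\lambda^{-2})$ in both experiments. The decoys are distinct except with probability $\lambda^6(3/4)^\lambda$. If they are distinct and the test rejects, then $\mathsf Q(\omega(T)\mid\omega_1^{T-1})\le1/\lambda$.

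*Normalized potentials.* In the second experiment $\mathbb E\,e^\psi\le(3/4)^\lambda$. The test $\psi>-\lambda/4$ thus accepts with probability at most $(3e^{1/4}/4)^\lambda$, which is exponentially small. The comparison (5) gives the last bound.

The first two inequalities exhibit a pattern with true probability at least $1-1/\lambda$ and model probability at most $1/\lambda$. This proves the statement on the mean error. ∎

### 5.2 Two tractable cases

The *time-discretized* network follows (1), but registers a spike only when $V_k(n^-)\ge1$. This is the time discretization proposed in [5], without the accompanying Gaussian approximation.

**Theorem 4.** *Consider a network of size at most $P$, with $1/P\le\sigma\le P$. Suppose that either*

*(a) it has no gap junctions, or*

*(b) it is time-discretized, with arbitrary gap junctions.*

*Then, for each $0<\varepsilon<1$, its transition probability at time $T$ has a sampler of size at most $(P/\varepsilon)^C$ and mean error at most $\varepsilon$.*

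The proof is in Appendix B. In both cases, after discretization, the problem reduces to volumes of convex sets. A crossing at an unspecified instant of a bin is a non-convex constraint on the noise. Without gap junctions, the following reset erases its effect. With gap junctions, the constraint remains on the potentials of other neurons. Section 4 shows that two possible instants per bin already suffice to encode any circuit.

### 5.3 Remarks

* Theorem 3 covers every polynomial-cost implementation of a GLM, of the Gaussian formula of [5], of a particle filter or of a trained neural network. It also covers history-dependent Ising energies and their extensions with polynomially many terms, normalized at each time step.
* The network and its stimulus do not depend on $\sigma$, so the obstruction persists as $\sigma\to0$. The weak noise argument of [5] assumes a margin between $V^{(d)}$ and the threshold. Our pulses leave no margin.
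* One may take $\sigma=\sigma_0(\lambda)$ in Theorem 3, so Theorems 3 and 4 apply in a common range of noise.
* Our networks do not satisfy $\|\bar G\|<g_L$, which [5] uses to obtain an exponentially bounded flow. Their flow is exponentially bounded nevertheless, by section 2.2.

## 6. Conclusion

Gap junctions can do more than destroy the conditional independence of neurons. Combined with shunting synapses and with the loss of spike timing inside a bin, they let a fully recorded network compute in secret. If one-way functions exist, the lack of a general solution to the first passage problem of [5] is thus an intrinsic obstruction: no approximation of polynomial cost is valid for all networks, even at weak noise and on typical rasters.

Our networks are engineered. They use widely separated time scales and a finely tuned stimulus, and we make no claim that retinal circuits behave this way. The result shows that a guarantee for a spike train model needs further hypotheses on the network. Whether weak gap junctions, or synapses slower than the time bin, suffice for such a guarantee is not settled here.

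## Appendix A. Proof of Theorem 1

Write $\|\cdot\|$ for the $L^2$ norm of a random variable or Euclidean vector. Recall that $\Lambda$ is a large power of $P$.

### A.1 The limiting raster

Define a raster $\hat\omega$ recursively, together with $X=\sqrt{\gamma R}\,\xi(\cdot,\hat\omega)$.

* Gates fire at their times according to their Boolean values.
* Probe $q$ fires at $n_q+1$ if $\max_jX_q(t_{q,j})\ge0$.
* Neuron $o_i$ fires at $T$ if $X_{o_i}(T-\frac12)\ge0$.

There are no other spikes. This raster is adapted to the Brownian filtration and does not depend on $\sigma$. We first compare it with the scheme, and then with the true raster.

Let $r$, $y_i$ and $c_i$ be the averages of $X$ over the probes, relay $i$ and cell $i$. Let $g_i$ be the chemical conductance common to the neurons of relay $i$. Between integer times,

$$\begin{aligned}
dr&=\Big[\gamma\sum_i(y_i-r)-g_Lr\Big]dt+\sqrt\gamma\,d\beta_0,\\
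dy_i&=\big[\gamma(r+c_i-2y_i)-(g_L+g_i)y_i\big]dt+\sqrt\gamma\,d\beta_i,\\
dc_i&=\frac\gamma M(y_i-2c_i)\,dt+\sqrt{\gamma/M}\,d\beta_i',
\end{aligned}\tag{6}$$

with independent standard Brownian motions.

### A.2 A priori bounds

Since $\Phi\le0$ and resets decrease the norm, $\mathbb E|X(t)|^2\le\gamma RNT$. Within a bin, the difference between $X_k$ and its group average relaxes at rate at least $K$, and its noise has variance at most $\gamma R$ per unit time. So, from time $\tau_1$ after the start of a bin up to the left limit at its end,

$$\|X_k-\text{group average}\|\le e^{-K\tau_1}\sqrt{\gamma RNT}+\sqrt{\gamma R/(2K)}\le\Lambda^{-1/2}. \tag{7}$$

Put $Y=(r,y_1,\dots,y_J)$. We have $\sum_i[(y_i-r)^2+y_i^2]\ge|Y|^2/3$. Itô's formula then gives

$$\frac d{dt}\mathbb E|Y|^2\le\gamma\Big(-\frac13\mathbb E|Y|^2+3\,\mathbb E|c|^2+J+1\Big),\qquad \frac d{dt}\mathbb E|c|^2\le\frac\gamma M\Big(\frac14\mathbb E|Y|^2+J\Big).$$

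Before $T$, the only resets in the groups are those of probes, at most one per integer time. Resetting probe $k$ replaces $r$ by $(1-\frac1R)r+\frac1R(r-X_k)$. By convexity and (7), this increases $\mathbb E|Y|^2$ by at most $1$.

Let $a_Y$ and $a_c$ be the suprema of the two second moments on $[0,T)$. They are finite. Since $\gamma T/M\le2\rho$,

$$a_Y\le9a_c+3(J+1)+2,\qquad a_c\le2\rho(a_Y/4+J).$$

As $\rho\le1/18$, it follows that

$$a_Y\le CJ,\qquad a_c\le C\rho J. \tag{8}$$

### A.3 The cells

Set $w=c(T_0)/\sqrt\rho$. We use Föllmer's inequality [18, Proposition 1]: if $\beta$ is a Brownian motion and $v$ is progressively measurable for its underlying filtration, the relative entropy of the law of $\beta+\int v\,dt$ with respect to Wiener measure is at most $\frac12\mathbb E\int|v|^2dt$.

Apply it to $\sqrt{M/\gamma}\,c$ on $[0,T_0]$, with $v=\sqrt{\gamma/M}\,(y-2c)$. By (8) the entropy is at most $C\rho J$. By Pinsker's inequality, the law of $w$ is within $C\sqrt{\rho J}$ of the standard Gaussian law in total variation.

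Since $\gamma T_1/M=\rho/\Lambda$, equations (6) and (8) also give

$$\|c(t)-\sqrt\rho\,w\|\le C\sqrt{J/\Lambda}\qquad(T_0\le t<T). \tag{9}$$

Together with (7), this yields

$$\big\|X_{o_i}(T-\tfrac12)/\sqrt\rho-w_i\big\|\le C\sqrt{J/(\rho\Lambda)}. \tag{10}$$

### A.4 The probes

Fix $q$ and $j$, and let $S=S_j$, of cardinality $l$. The set $S$ and the conductances throughout this bin are known at time $n_q$. On $[n_q+\tau_j/2,\,t_{q,j}]$ we have

$$g_i\ge0.3\,\gamma\Lambda\quad(i\notin S),\qquad g_i\le C\gamma/\Lambda\quad(i\in S). \tag{11}$$

The first bound holds because $\alpha\ge0.3$ on $[\frac12,1]$. For the second, use $\alpha(u)\le\min(u,2/u^2)$. The other driver of query $q$ has a profile at most $C\Lambda^{-2}$, since $\tau_1/\tau_2=\Lambda^{-2}$. The profiles of earlier drivers add up to at most $\sum_{n\ge1}4(\tau_2/n)^2\le C\Lambda^{-2}$.

Let $\mathcal I=[t_{q,j}-\tau_1/4,\,t_{q,j}]$. Solve the second equation of (6) from time $n_q+\tau_j/2$ by variation of constants. By (8), (11) and Itô's isometry, on $\mathcal I$,

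$$\|\mathbf 1_{i\notin S}\,y_i\|\le C\sqrt J\,e^{-0.3\Lambda^2/4}+C\sqrt J/\Lambda+(0.6\Lambda)^{-1/2}\le C\sqrt{J/\Lambda}.$$

Consequently $Y_S=(r,(y_i)_{i\in S})$ satisfies, on $\mathcal I$,

$$dY_S=\gamma\big(-AY_S+\sqrt\rho\,(0,(w_i)_{i\in S})+e\big)dt+\sqrt\gamma\,d\beta. \tag{12}$$

The nonzero entries of $A$ are $A_{00}=J$, $A_{0i}=A_{i0}=-1$ and $A_{ii}=2$. The error terms are

$$e_0=\sum_{i\notin S}y_i-\frac rM,\qquad e_i=c_i-\sqrt\rho\,w_i-\Big(\frac1M+\frac{g_i}\gamma\Big)y_i .$$

The preceding bounds give $\|e\|\le CJ^{3/2}\Lambda^{-1/2}$. The eigenvalues of $A$ are at least $1$, and

$$(A^{-1})_{00}=\frac2{2J-l},\qquad(A^{-1})_{0i}=\frac1{2J-l}.$$

Let $\widehat Y$ solve (12) with $e=0$ and the same Brownian motion. At the start of $\mathcal I$, draw it with auxiliary randomness from its stationary law given $(w,S)$. This law is Gaussian, with mean $\sqrt\rho\,A^{-1}(0,(w_i)_{i\in S})$ and covariance $(2A)^{-1}$. Hence

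$$\sqrt{2J-l}\;\widehat Y_0(t_{q,j})=\kappa_lw(S)+Z_{q,j},$$

where $Z_{q,j}$ is standard Gaussian conditionally on everything preceding that draw. The intervals $\mathcal I$ are disjoint, so the $Z_{q,j}$ are independent of each other and of $w$.

By contraction, at time $t_{q,j}$ we have $\|Y_S-\widehat Y\|\le C\sqrt J\,e^{-\Lambda/4}+\sup_{\mathcal I}\|e\|$. With (7), this gives

$$\big\|\sqrt{2J-l}\,X_q(t_{q,j})-\kappa_lw(S)-Z_{q,j}\big\|\le CJ^2\Lambda^{-1/2}. \tag{13}$$

### A.5 Coupling with the scheme

Couple $w$ with a standard Gaussian vector, independent of the $Z_{q,j}$, which equals it except with probability $C\sqrt{\rho J}$. Run the scheme with this vector and the $Z_{q,j}$.

Each coordinate of that vector, and each $\kappa_lw(S)+Z_{q,j}$, has modulus at least $2\Lambda^{-1/4}$ except with probability $C\Lambda^{-1/4}$. By Chebyshev's inequality, all errors in (10) and (13) are at most $\Lambda^{-1/4}$ except with probability $P^C\Lambda^{-1/2}$. For $C_1$ large, these exceptions have total probability at most $1/P\le\sqrt{\rho J}$.

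Outside them, induction on $q$ shows that $\hat\omega$ is the raster described in Theorem 1. Moreover, each value of $X$ tested in A.1 has modulus at least $1/\Lambda$.

### A.6 The true raster

Apply Lemma 1 with $\varepsilon=1/P$. Choose $\sigma_0\ge P^{-C}$ so that

$$\sigma_0B\le\tfrac14,\qquad B(\sigma_0B)^{1/3}<\frac1{\Lambda\sqrt{\gamma R}}.$$

Suppose that the true raster agrees with $\hat\omega$ before a given bin. In this bin $V=V^{(d)}(\cdot,\hat\omega)+\sigma\xi(\cdot,\hat\omega)$.

Consider a gate. If one of its inputs has fired, its conductance during its stimulus is at least $100/(2\exp(1))>16$, so $V^{(d)}\le\frac14$ at all times. Otherwise $V^{(d)}$ exceeds $\frac32$ at the end of its stimulus, because $g_L\le1$, and it vanishes in the other bins. The noise is at most $\frac14$, so the gate fires as prescribed.

For a neuron in a group, $V_k=p_k+\sigma\xi_k$. If $X_k\ge0$ at the center of a pulse, it fires. Conversely, $V_k(t)\ge1$ requires that $\xi_k(t)\ge0$ and that $t$ be within $\sigma B$ of the center of a pulse. By Lemma 1 and the choice of $\sigma_0$, this is impossible if $X_k\le-1/\Lambda$ at that center.

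The two rasters thus agree in this bin, and by induction up to time $T$. ∎

## Appendix B. Proof of Theorem 4

We write "poly" for any quantity at most $(P/\varepsilon)^C$. On the event of Lemma 1, $V$ and its $1/3$-Hölder constant within bins are bounded by poly.

### B.1 A discretized network

Take a step $h$ with $1/h$ an integer. Consider the Euler scheme

$$\widetilde V_{j+1}=(\mathrm{Id}+\Phi_j)\widetilde V_j+f_j+\Delta_j .$$

It has its own raster, with resets at integer times. The threshold is tested at every step in case (a), and at integer times in case (b).

Here $\Phi_j$ and $f_j$ are the integrals of $\Phi$ and $f$ over the step. They are affine in the bits of the raster. We round their coefficients to rationals, keeping conductances nonnegative, with total error at most $h^2$ per step.

Each coordinate of $\Delta_j$ is a rational multiple of a sum of $n'$ fresh uniform variables on $[-1,1]$. A standardized sum of this kind is within $C/\sqrt{n'}$ of the standard Gaussian law in $L^1$ transport distance [19]. So, with $n'$ polynomial in $P/h$, we can couple each coordinate with the corresponding increment of $\sigma W$, with mean error at most $h^3$. The sum of all these errors is at most $h$, except with probability $NTh$.

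For small $h$ the matrix $\mathrm{Id}+\Phi_j$ is substochastic, and the local Euler error is at most $\mathrm{poly}\cdot h^{4/3}$. Up to the end of the first bin in which the rasters differ, the quantities that they compare with the threshold are therefore within $\eta=\mathrm{poly}\cdot h^{1/3}$ of each other.

### B.2 The threshold is rarely grazed

Condition on the history up to $n-1$. Adding $\theta\,(t-n+1)$ to $V_k$ during the next bin amounts to adding to $W$ a drift of size at most $P^C\theta$. By the Cameron–Martin formula and Pinsker's inequality, this changes the law of the path by at most $P^C\theta$ in total variation. Taking $\theta=3a$ gives

$$\mathbb P\big[|V_k(n^-)-1|\le a\big]\le P^Ca\qquad(a>0). \tag{14}$$

With $a=\eta$, this treats case (b).

In case (a), $V_k(n-1)$ is either $0$ or a left limit smaller than $1$. By (14), for $a<1$ it exceeds $1-a$ with probability at most $P^Ca$. Take $a=\eta+\mathrm{poly}\cdot\eta^{1/6}$. Outside this exception, the Hölder bound keeps $V_k$ below $1-\eta$ during the first $\sqrt\eta$ time units of the bin.

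On the rest of the bin, the shift with $\theta=3\sqrt\eta$ raises the supremum by at least $3\eta$. That supremum is thus within $\eta$ of $1$ with probability at most $P^C\sqrt\eta$.

Sum over $k$ and $n$, and take $h$ to be a sufficiently small inverse polynomial. In both cases the two rasters agree except with probability $2\varepsilon$. The transition probability of the Euler scheme, defined arbitrarily on pasts of probability zero, then has mean error at most $4\varepsilon$.

### B.3 Transition probabilities as ratios of volumes

The randomness of the Euler scheme is a uniform point in a cube of polynomial dimension. Given a raster, all its potentials are affine functions of this point, with rational coefficients computed by a polynomial-size circuit.

In case (b), prescribing the past and the first bits of the next pattern imposes linear inequalities. The conditional probability of each successive bit is therefore a ratio of volumes of polytopes.

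In case (a), prescribing the past imposes separate conditions on the variables of each neuron. For one neuron, they split into conditions on the variables before and after its last reset (or time $0$, if it has not fired). The neurons are thus conditionally independent. The probability that neuron $k$ stays silent is the volume of the set where it stays below threshold from that reset to $T$, divided by the same volume up to $T-1$. Both sets are polytopes.

The algorithm of Dyer, Frieze and Kannan [20] approximates the volume of a bounded rational polytope with any prescribed relative error and failure probability. Its running time is polynomial in the input length and in the inverses of these two quantities. Linear programming detects zero volume and otherwise supplies the required inner ball. Taking both quantities equal to $\varepsilon/(CN)$, we sample the pattern bit by bit with additional error at most $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎
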